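# Minimax-Optimal Reinforcement Learning under Safety Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety filter lets a reinforcement learning (RL) agent train without failures, and a least-restrictive filter is known to cost nothing in asymptotic return. Whether it must slow learning has remained open, because the filter can hide an arbitrarily complicated safe set inside the environment. We settle this question for linear Markov decision processes (MDPs), which include all tabular ones, with no limit on the complexity of the safe set. In our protocol the agent submits a score for each action, and the filter executes and reports the highest-scoring safe action. Our main theorem shows that (i) learning is categorically safe, (ii) the regret over $K$ episodes is $\widetilde O\big(\sqrt{d\min\{d,\log|\mathcal A|\}H^3K}\big)+\mathrm{poly}(d,H)$ for dimension $d$, horizon $H$ and action set $\mathcal A$, and (iii) this rate is optimal up to logarithms even when nothing is unsafe. We also prove that the usual architecture cannot achieve it. If the agent submits only an action, or is not told which action was executed, regret can stay linear for exponentially many episodes with $d\le3$. Safety and performance therefore separate at the optimal statistical rate, provided that preferences go into the filter and the executed action comes out.

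## 1 Introduction

Safety filters [1] prevent failures by overriding an agent's unsafe actions. They allow safety to be engineered once and reused across tasks. Oh, Nguyen, Hu and Fisac [2] gave this practice a formal basis: an agent that treats a least-restrictive filter as part of its environment can converge to the return of the best safe policy. They left the rate of convergence, and how to optimize it, for future work.

The rate is a serious concern. Efficient RL in large state spaces relies on structure that lets the agent generalize, and composing a structured system with a filter can destroy that structure. The effect of a proposed action now depends on whether it is safe, and the safe set may be far more complicated than the task. An agent that must learn this set in order to perform well has not been relieved of the safety problem.

We therefore ask: *Can an agent that knows nothing about the safe set learn, through a filter, as fast as an agent with no safety constraint?*

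**Contributions.** *We show that it can in linear MDPs, and that the interface between agent and filter decides the matter.*

- We give an algorithm that attains the minimax regret of unconstrained RL, up to logarithms and an additive term independent of $K$, for every safe set. It allows finite or continuous actions. It never observes or estimates the safe set, and it calls the filter once per time step, at the current state.
- We prove that the architecture of [2] can be exponentially slower for two separate reasons: an action says too little about the agent's preferences, and silent overrides conceal the agent's progress.
- For small action sets, our bound improves the best bound we know for *ordinary* linear MDPs from $d\sqrt{H^3K}$ to $\sqrt{dH^3K}$, up to logarithms.

The main idea is that one randomized call to the filter gives an unbiased estimate of the difference between two constrained maxima. A vanishing fraction of the episodes then suffices to bring old data up to date.

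## 2 Background and Related Work

**Safety-filtered reinforcement learning.** Asymptotic optimality under a filter is studied in [2, 3, 4]. Later work treats games [5], learned filters for high-dimensional robots [6], and joint learning of safety and task values [7]. Krasowski et al. [8] compare filter types experimentally, and Markgraf et al. [4] analyze how projection degrades policy gradients. These works do not determine a learning rate.

The interface we use is not new. Alshiekh et al. [9] let a shield accept a ranking, Gros et al. [10] recommend optimizing the learned action value over the safe set, and rankings are optimal policies when action availability is random [11]. Our results concern what this interface achieves statistically.

**Learning with unknown constraints.** Finite-sample guarantees for safe exploration typically assume that the constraint is learnable, for example because it is linear [12] or belongs to a simple hypothesis class [13]. Those learners must enforce safety themselves. Ours has a filter, and its constraint need not be learnable.

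**Linear MDPs.** Following Jin et al. [14], He et al. [15] and Agarwal et al. [16] obtained regret $\widetilde O(d\sqrt{H^3K})$ plus a polynomial additive term. This matches the lower bound of Zhou et al. [17], which uses exponentially many actions. These are the closest results to ours. Their algorithms repeatedly maximize new value estimates over the actions available at stored states, which is impossible when those actions are known only to a filter in the environment. Methods that use fresh on-policy data have weaker guarantees, such as sample complexity of order $\varepsilon^{-3}$ [18].

**Techniques.** Our probe is the envelope theorem [19] combined with randomization. A similar device computes auction payments from one call to an allocation rule [20]. We also use reference value functions for variance reduction [21, 22], regression weighted by variance and uncertainty [17, 23], rare policy switches [24], a design independent of the regression noise [25], and a soft version of the optimistic absorbing state of R-max [26, 27].

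## 3 Problem Formulation

We use an episodic version of the model in [2].

### 3.1 Safety-Critical Markov Decision Process

An episode starts at a random state $s_1\in\mathcal S$ and lasts $H$ steps. Executing $a_h\in\mathcal A$ at $s_h$ produces a reward in $[0,1]$ with mean $r_h(s_h,a_h)$ and a next state $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. Their joint law depends only on $(h,s_h,a_h)$. We write $P_hV(s,a)$ for the expectation of $V$ at the next state.

**Definition 1 (Safety-critical MDP).** A safety-critical MDP is an MDP together with a failure set $\mathcal F\subseteq[H]\times\mathcal S\times\mathcal A$ that must be avoided with probability one.

State constraints are a special case. Conversely, adding a failure flag to the state turns $\mathcal F$ into a set of states. Starting from $\Omega_{H+1}=\mathcal S$, define the safe actions and the maximal safe sets by
$$
\mathcal A_h(s)=\{a:(h,s,a)\notin\mathcal F,\ P_h(\Omega_{h+1}\mid s,a)=1\},\qquad \Omega_h=\{s:\mathcal A_h(s)\ne\emptyset\}.
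$$
We call $(s,a)$ a *safe pair* at step $h$ if $a\in\mathcal A_h(s)$. A policy, possibly randomized and history-dependent, is *admissible* if it almost surely uses only safe pairs. By backward induction, these are exactly the policies that avoid $\mathcal F$ with probability one.

Let $V_h^*$ and $Q_h^*$ be the optimal value functions over admissible policies. Let $\Delta(\pi)$ be the amount by which the expected return of $\pi$ falls short of the best admissible return. The *regret* $\mathrm{Reg}(K)$ is the sum of $\Delta$ over the policies executed in $K$ episodes.

### 3.2 Filtered Markov Decision Process

**Definition 2 (Perfect action filter [2]).** A perfect action filter maps a proposed action $a$ to $\phi_h(s,a)\in\mathcal A_h(s)$, with $\phi_h(s,a)=a$ whenever $a\in\mathcal A_h(s)$.

**Definition 3 (Score filter).** The score filter receives a function $q(s,\cdot):\mathcal A\to\mathbb R$ at the current state. It executes a maximizer of $q(s,\cdot)$ over $\mathcal A_h(s)$ and reports that action. Ties are broken by a fixed rule, which for finite $\mathcal A$ is a fixed order.

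Both filters are task-agnostic and leave a safe first choice unchanged. For finite $\mathcal A$, the score filter takes the first safe action in a ranking.

For scores $q=(q_h)_{h\le H}$, let $\pi^q$ be the executed policy, and set
$$V_h^q(s)=\max_{a\in\mathcal A_h(s)}q_h(s,a).$$
All value functions are zero outside $\Omega_h$ and at step $H+1$. The learner sees states, rewards and executed actions. It is not given $\mathcal F$, the sets $\mathcal A_h(s)$, the dynamics or the rewards, and it cannot call the filter at any state but the current one.

## 4 Safe Reinforcement Learning Theory

We first state the assumptions, then the optimal rate, and then the limits of the usual architecture.

**Assumption 1 (Standing assumptions).**

1. (*Spaces and measurability*) $\mathcal S$ is a Borel space, $\mathcal A$ is a finite or compact metric space with $|\mathcal A|\ge2$, and the sets $\mathcal A_h(s)$ are compact. The safe sets, the model and the filter's choices are measurable, and a measurable optimal policy exists.
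2. (*Safe initialization*) Initial states are drawn independently from a fixed distribution on $\Omega_1$.
3. (*Linearity on safe pairs*) The learner knows a map $\psi:\mathcal S\times\mathcal A\to\mathbb R^d$, continuous in $a$, with $\|\psi\|\le1$. On safe pairs, $r_h=\psi^\top\theta_h$ with $\|\theta_h\|\le\sqrt d$. For every bounded measurable $V$, on safe pairs, $P_hV=\psi^\top w_{h,V}$ with $\|w_{h,V}\|\le\sqrt d\,\|V\|_\infty$.

The third item is the linear MDP assumption [14], imposed only where the system operates safely. It places no limit on how $\mathcal A_h(s)$ varies with $s$.

Let $\kappa=\min\{d,\log_2|\mathcal A|\}$, so that $\kappa=d$ for infinite $\mathcal A$. Let $d_{\rm safe}\le d$ be the largest dimension, over $h$, of the span of the features of safe pairs. The learner does not know $d_{\rm safe}$.

**Theorem 1 (Safe and minimax-optimal RL under the score filter).** There are absolute constants $C,c>0$ for which the following claims hold.

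1. **Safe learning.** Under Assumption 1, almost surely no episode run through the score filter meets $\mathcal F$.
2. **Convergence rate.** Under Assumption 1, for every failure set and every $K\ge2$, the algorithm of Section 5 satisfies
$$
\mathbb E\,\mathrm{Reg}(K)\le C(\log K)^4\sqrt{d_{\rm safe}\,\kappa\,H^3K}+C(dH)^C .
$$
3. **Optimality.** Let $d\ge4$, $H\ge2$, $2\le|\mathcal A|<\infty$ and $K\ge d^2H$. Every learner has $\mathbb E\,\mathrm{Reg}(K)\ge c\sqrt{d\kappa H^3K}$ on some instance that satisfies Assumption 1 with $\mathcal F=\emptyset$, even if it is told that $\mathcal F=\emptyset$.

**Theorem 2 (Limits of the usual architecture).** All instances below satisfy Assumption 1.

1. **Action proposals are insufficient.** Let $|\mathcal A|=d=3$, $H=1$ and $1000K\le|\mathcal S|<\infty$. Assign a perfect action filter to each failure set, in any way that does not depend on the reward. Every learner has $\mathbb E\,\mathrm{Reg}(K)\ge K/100$ on some instance, even if it knows the reward and sees the executed actions.
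2. **Silent overrides are costly.** Let $|\mathcal A|=d=2$ and $K\le2^{H-3}$. Suppose that the learner sees only states and rewards. Under either type of filter, every learner has $\mathbb E\,\mathrm{Reg}(K)\ge K/2$ on some instance with $2^{O(H)}$ states.

Both theorems are proved in Appendix A.

**Remark 1 (Safety at the optimal rate).** Once $K$ exceeds a polynomial in $d$ and $H$, the minimax regret is $\widetilde\Theta(\sqrt{d\kappa H^3K})$ in all three of the following settings: no constraint, a known constraint, and an arbitrary constraint hidden behind the score filter. A filter can also lower the bound, through $d_{\rm safe}$. In a tabular problem with at most $Z$ safe pairs per step, the leading term is $\widetilde O(\sqrt{H^3ZK})$. This is the usual tabular rate with the unsafe pairs deleted in advance.

**Remark 2 (Conservative filters and private sensors).** Any family of nonempty allowed action sets arises from the failure set that forbids all other actions. The upper bound thus applies to a conservative filter, with regret measured against the best policy that the filter allows. Moreover, the algorithm uses a state only through $\psi(s,\cdot)$. Safety may therefore depend on parts of the state that only the filter perceives.

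**Remark 3 (Practical recipe).** Pass the agent's action values to the filter, let the filter maximize them over the safe actions, and train on the action that was executed. By Theorem 2, dropping the first or the last step can make regret linear for a number of episodes exponential in the number of state bits.

## 5 Learning Algorithm

### 5.1 Probing the Filter

After submitting $q_h$ at $s$, the learner knows $V_h^q(s)$, since this is the score of the executed action. For a later score function it does not know the corresponding maximum, so its stored regression labels go out of date. The next lemma estimates the correction.

**Lemma 1 (One-call probe).** Let $f,f'$ be scores for step $h$, continuous in $a$. Draw $\tau$ uniformly from $[0,1]$, submit $(1-\tau)f+\tau f'$, and let $a_\tau$ be the executed action. Then $y=f'(s,a_\tau)-f(s,a_\tau)$ has mean $V_h^{f'}(s)-V_h^f(s)$.

*Proof.* The function $F(\tau)=\max_{a\in\mathcal A_h(s)}\big((1-\tau)f+\tau f'\big)(s,a)$ is convex and Lipschitz, and $y$ is a subgradient of $F$ at $\tau$. Hence $\mathbb Ey=F(1)-F(0)$. ∎

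We call this a *probe for $V^{f'}-V^f$*. Its label is small when the two scores are close, however much the safe set varies between states.

### 5.2 Scouts, Replays and Probe Rounds

Write $[z]_a^b$ for $z$ clipped to $[a,b]$. With $C_1$ a large absolute constant, set
$$
L=\lceil\log_2K\rceil,\quad B=\lceil K^{1/10}\rceil,\quad \alpha=K^{-2/5},\quad\lambda=K^{-1/5},
$$
$$
\eta=\frac1{8L},\quad\beta=C_1\sqrt{\kappa+L},\quad M_\ell=416\,LH^2(1-3\eta)^\ell .
$$

The algorithm runs three kinds of episodes.

**Scouts** determine which policies are worth sampling. Scout $k$ has scores $q^k$, values $V^k=V^{q^k}$, policy $\pi_k=\pi^{q^k}$, and weight functions $\omega_h^k(s,a)$. All scores and weights are recorded. Starting from $\Lambda_h=\lambda I$, each scout adds $B\omega_h^k\psi\psi^\top$, evaluated at its own $(s_h,a_h)$, to $\Lambda_h$.

**A replay** runs each recorded $\pi_k$ a further $B$ times.

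**A probe round for step $h$** runs each recorded $\pi_k$ once, with its score at step $h+1$ replaced by a probe. For $h=H$ the round is skipped and its contribution is zero.

Replays and probe rounds are called *batches*. Fix $h$, and suppose that episode $i$ of a batch copies scout $k$. Put $x_i=\psi(s_h,a_h)$ and $\omega_i=\omega_h^k(s_h,a_h)$, evaluated in that episode. Put $c_i=1$ in a replay and $c_i=B$ in a probe round. For labels $z_i$, define
$$
S(z)=\sum_ic_i\omega_ix_iz_i,\qquad\widehat\Lambda=\lambda I+\sum_ic_i\omega_ix_ix_i^\top .
$$

The algorithm proceeds in phases $\ell=0,1,\dots$ and stops as soon as $K$ episodes have been run in total. Phase $\ell$ has three steps.

**Step 1: Reference.** Let $\bar q$ be the scores of the latest scout, clipped to $[0,H]$, with $\bar q=0$ if $\ell=0$. Write $\bar V=V^{\bar q}$.

**Step 2: Estimation.** Run one replay, which serves all $h$. For each $h$, let $r_i$ be the step-$h$ reward of episode $i$, and let $v_i=V_{h+1}^k(s_{h+1})$ be its observed next score. Run a probe round for step $h$ in which the copy of scout $k$ probes for $\bar V_{h+1}-V^k_{h+1}$. Denote the sum from this round by $S'(y)$. With $\widehat\Lambda$ and $S$ taken from the replay, set
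$$
R_h=\Big[\psi^\top\widehat\Lambda^{-1}\big(S(r+v)+S'(y)\big)\Big]_0^{H+1}.
$$
To estimate the variance, let $\tilde v_i=[v_i]_0^H$ and set
$$
m_j=\big[\psi^\top\widehat\Lambda^{-1}S(\tilde v^{\,j})\big]_0^{H^j}\quad(j=1,2),\qquad
\sigma_h^2=1+\Big[m_2-m_1^2+K^{1/5}\|\psi\|_{\Lambda_h^{-1}}\Big]_0^{H^2}.
$$

**Step 3: Scouting.** Run $2^\ell$ scouts, each with the most recently planned scores and weights. Plan before the first of them, and again whenever some $\det\Lambda_h$ has more than doubled since the last plan.

To *plan*, let $M=(1-2\eta)M_\ell$. For $h=H,\dots,1$, run a probe round for step $h$ that probes for $V^q_{h+1}-\bar V_{h+1}$. With $\widehat\Lambda$ and $S$ taken from this round and the current $\Lambda_h$, set
$$
p_h=\min\Big\{1,\frac{\beta\|\psi\|_{\Lambda_h^{-1}}}{H^2}\Big\},\qquad
\omega_h=\min\Big\{\frac1{\sigma_h^{2}},\frac{\alpha}{\|\psi\|_{\Lambda_h^{-1}}}\Big\},
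$$
$$
q_h=p_hM+(1-p_h)\big(R_h+\psi^\top\widehat\Lambda^{-1}S(y)\big).\tag{1}
$$

In (1), $R_h$ estimates $r_h+P_h\bar V_{h+1}$ from the large replay, and the last term estimates the remaining part of the Bellman backup from a small probe round. The planner acts as if an uncertain pair ended the episode with probability $p_h$ and paid $M$. Lowering $M$ slightly in each phase keeps all probes near-optimal on average.

The learner's computation is polynomial in $d$, $H$ and $K$. The maximization over safe actions is left to the filter.

## 6 Conclusion

In linear MDPs, an agent can learn under an arbitrary hidden safety constraint at the minimax rate of unconstrained RL, without a single failure. It does so by sending scores to the filter and observing the executed action, and neither part of this interface can be dropped. Filters with the same asymptotic return can thus differ exponentially in learning time.

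The result has three main limitations. The additive polynomial has a large degree, which we have not optimized. For continuous actions, the filter must maximize a score that may be nonconcave. Finally, the guarantee concerns the linear model, and we have not evaluated the algorithm experimentally.

## Appendix A: Theoretical Results and Proofs

### A.1 Conventions

The notation $O^*(\cdot)$ hides a factor polynomial in $d$, $H$ and $L$. For the upper bound we may assume that $K$ exceeds a sufficiently large fixed polynomial in $d$ and $H$. Otherwise $\mathrm{Reg}(K)\le HK$ is covered by the additive term. In particular, each quantity of the form $O^*(K^{-a})$, $a>0$, that appears below is as small as we need.

A phase that completes its replay has $B(2^\ell-1)\le K$. It therefore has $\ell\le L$, $B2^\ell\le2K$ and $M_\ell\ge M_0/2$. The number $n$ of scouts satisfies $Bn\le4K$.

Weights are at most one, and only safe pairs are executed. Hence $\ln\det(\Lambda_h/\lambda)=O(d_{\rm safe}L)$, and there are $O(dHL)$ plans and $O^*(1)$ batches. Since $\Lambda_h$ only increases, every recorded weight satisfies
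$$
\omega_h^k(s,a)\,\|\psi(s,a)\|_{\Lambda_h^{-1}}\le\alpha\quad\text{for all }(s,a).\tag{2}
$$

We use two standard inequalities. Each holds with probability at least $1-2e^{-\iota}$.

- **(F1) Multiplicative Chernoff bound.** Let $z_i\in[0,a]$ be adapted, with conditional means $\mu_i$. All partial sums satisfy $\sum z_i\le2\sum\mu_i+a\iota$ and $\sum\mu_i\le2\sum z_i+2a\iota$.
- **(F2) Bernstein's inequality in Hilbert space [28].** Consider independent centered vectors of norm at most $a$ and total second moment at most $v$. Their sum has norm $O(\sqrt{v\iota}+a\iota)$.

Define
$$\mathrm{gap}_h(s,a)=V_h^*(s)-Q_h^*(s,a),\qquad \Delta_h(\pi)=\mathbb E^\pi\sum_{t\le h}\mathrm{gap}_t,$$
so that $\Delta=\Delta_H$. Inside expectations, a function with index $t$ is evaluated at step $t$ of the trajectory. Let $\mathrm{Var}_h(s,a)$ be the variance of $V_{h+1}^*$ at the next state. For functions $p_h$ with values in $[0,1]$, let
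$$
U_p(\pi)=\mathbb E^\pi\Big[1-\prod_h(1-p_h)\Big].
$$
This quantity is nondecreasing in $p$. Let $p^{(\ell)}$ be given by the formula for $p_h$ with the matrices at the start of phase $\ell$, and write $U_\ell=U_{p^{(\ell)}}$. The functions $p^k$ used by a scout of phase $\ell$ satisfy $p^{(\ell+1)}\le p^k\le p^{(\ell)}$.

The following quantities appear only in the analysis. Here $C_2$ is a large absolute constant and $\ell(k)$ is the phase of scout $k$:
$$
\Gamma=C_2L^{3/2}\beta\sqrt{d_{\rm safe}H^3K},\qquad\varepsilon_\ell=\frac{\Gamma}{B2^\ell},\qquad g_k=2\varepsilon_{\ell(k)}+\Delta(\pi_k).
$$
Note that $\Gamma=O^*(\sqrt K)$. We will maintain the invariant
$$
M_\ell\,U_\ell(\pi)\le\varepsilon_\ell+\Delta(\pi)\quad\text{for all admissible }\pi.\tag{$I_\ell$}
$$

An estimate *succeeds* if it satisfies the corresponding condition below on safe pairs. The matrix $\Lambda_h$ is the one current when the estimate is computed.

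- **(A1)** $|R_h-r_h-P_h\bar V_{h+1}|\le\beta\|\psi\|_{\Lambda_h^{-1}}$, except on a set of states that every admissible policy visits at step $h$ with probability at most $K^{-2}$.
- **(A2)** $1+\mathrm{Var}_h\le\sigma_h^2\le1+\mathrm{Var}_h+2K^{1/5}H^2p_h^{(\ell)}$.
- **(A3)** In (1), $\big|\psi^\top\widehat\Lambda^{-1}S(y)-P_h(V^q_{h+1}-\bar V_{h+1})\big|\le\|\psi\|_{\Lambda_h^{-1}}/H$.

Finally, a score $f$ for step $h$ is *$\varepsilon$-accurate* if every admissible $\pi$ satisfies
$$
\mathbb E^\pi(f-Q_h^*)^+\le(1-\eta)\big(\varepsilon+\Delta_h(\pi)\big),\qquad
\mathbb E^\pi(f-Q_h^*)^-\le\eta\big(\varepsilon+\Delta_h(\pi)\big).
$$
Accuracy is preserved by convex combinations, by clipping to $[0,H]$, and by increasing $\varepsilon$.

### A.2 Consequences of Successful Estimates

**Lemma 2 (Planned scores).** Let $q$ and $p$ be planned in phase $\ell$. Suppose that $(I_\ell)$ holds and that the estimates used satisfy (A1) and (A3). Then:

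(a) $q_h$ is $\varepsilon_\ell$-accurate, and $|q_h|\le2M_0$ on safe pairs. This needs (A3) only at steps $t\ge h$.

(b) If an admissible $\pi$ follows $\pi^q$ after step $h$, then $\varepsilon_\ell+\Delta(\pi)\le\frac2\eta\big(\varepsilon_\ell+\Delta_h(\pi)\big)$.

(c) Every admissible $\pi$ satisfies
$$
MU_p(\pi)+(1-\eta)\Delta(\pi^q)\le(1+\eta)\Delta(\pi)+MU_p(\pi^q)+2\eta\varepsilon_\ell .
$$

*Proof.* Write $\varepsilon=\varepsilon_\ell$. Where $p_h<1$, we have $\|\psi\|_{\Lambda_h^{-1}}\le H^2$, so the error in (A3) is at most $H$. Hence $|q_h|\le\max\{M,\|V^q_{h+1}\|_\infty+4H\}$. By induction, $|q_h|\le M+4H^2\le2M_0$.

*The error recursion.* Put $X_h=q_h-Q_h^*$ and $D_h=V_h^q-V_h^*$, so that $D_h(s)=\max_{a\in\mathcal A_h(s)}(X_h-\mathrm{gap}_h)(s,a)$. Equation (1) gives
$$
X_h=p_hM+(1-p_h)P_hD_{h+1}+e_h,\tag{3}
$$
where $e_h$ equals $-p_hQ_h^*$ plus $(1-p_h)$ times the sum of the two signed errors in (A1) and (A3).

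Let $b_h=\beta\|\psi\|_{\Lambda_h^{-1}}$, with $\Lambda_h$ taken at the start of the phase. Each of the three terms in $e_h$ has absolute value at most $\min\{2H,b_h\}$. The only exception is the (A1) error on its exceptional set, where it is at most $2H$. Along any trajectory,
$$
\sum_h\min\{2H,b_h\}\le2H^2\min\Big\{1,\sum_hp_h^{(\ell)}\Big\}\le4H^2\Big(1-\prod_h(1-p_h^{(\ell)})\Big).
$$
We have $13H^2\le\eta M_\ell/2$ and $2H^2K^{-2}\le\eta\varepsilon/2$. Together with $(I_\ell)$, this gives, for every admissible $\pi$,
$$
\mathbb E^\pi\sum_h|e_h|+HU_\ell(\pi)\le13H^2U_\ell(\pi)+2H^2K^{-2}\le\eta\big(\varepsilon+\Delta(\pi)\big).\tag{4}
$$
The invariant also gives
$$
MU_\ell(\pi)\le(1-2\eta)\big(\varepsilon+\Delta(\pi)\big).\tag{5}
$$

*Unrolling.* For $t\ge h$ let $T_t=\prod_{h\le i<t}(1-p_i)$, and define
$$
Z_h=M(1-T_{H+1})+\sum_{t\ge h}T_t(e_t-\mathrm{gap}_t).
$$
Condition on the history up to $s_h$. By (3) and backward induction, the conditional mean of $Z_h$ is at most $D_h(s_h)$, with equality if $\pi^q$ is followed from step $h$. If we also condition on $a_h$, the conditional mean is at most $(X_h-\mathrm{gap}_h)(s_h,a_h)$, with equality if $\pi^q$ is followed afterwards. Pointwise,
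$$
Z_h\ge M(1-T_{H+1})-\sum_{t\ge h}|e_t|-\sum_{t\ge h}\mathrm{gap}_t.\tag{6}
$$
For an upper bound, note that
$$\sum_{t\ge h}(1-T_t)\,\mathrm{gap}_t=\sum_{i\ge h}T_ip_i\sum_{t>i}\mathrm{gap}_t,\qquad\sum_{i\ge h}T_ip_i=1-T_{H+1}.$$
The conditional mean of any tail sum of gaps is at most $H$. Therefore, in conditional expectation given the history up to $(s_h,a_h)$,
$$
Z_h\le(M+H)(1-T_{H+1})+\sum_{t\ge h}|e_t|-\sum_{t\ge h}\mathrm{gap}_t.\tag{7}
$$
In all cases $\mathbb E^\pi(1-T_{H+1})\le U_\ell(\pi)$.

*Part (a).* Given $\pi$, let $\pi'$ agree with it through step $h$. Afterwards let $\pi'$ follow $\pi^q$ if $X_h(s_h,a_h)>0$, and act optimally otherwise. Apply (7) on the event $X_h>0$, and then (4) and (5):
$$
\mathbb E^\pi X_h^+\le(1-\eta)\big(\varepsilon+\Delta(\pi')\big)-\big(\Delta(\pi')-\Delta_h(\pi)\big)\le(1-\eta)\big(\varepsilon+\Delta_h(\pi)\big).
$$
Let $\pi^\circ$ agree with $\pi$ through step $h$ and then act optimally. By (6) and (4),
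$$\mathbb E^\pi X_h^-\le\mathbb E^{\pi^\circ}\sum_{t\ge h}|e_t|\le\eta\big(\varepsilon+\Delta_h(\pi)\big).$$
Only the errors $e_t$ with $t\ge h$ were used.

*Part (b).* Let $u=\varepsilon+\Delta_h(\pi)$ and $u'=\varepsilon+\Delta(\pi)$. At step $h+1$, apply (6) to $\pi^\circ$ and (7) to $\pi$. This gives
$$-\eta u\le\mathbb E^\pi D_{h+1}\le(1-\eta)u'-(u'-u).$$
Hence $\eta u'\le(1+\eta)u$.

*Part (c).* At step 1, inequalities (6), (7) and (4) give
$$
MU_p(\pi)-\Delta(\pi)-\eta\big(\varepsilon+\Delta(\pi)\big)\le\mathbb ED_1\le MU_p(\pi^q)-\Delta(\pi^q)+\eta\big(\varepsilon+\Delta(\pi^q)\big).
$$
Rearranging proves the claim. ∎

**Lemma 3 (Probes have small labels and small regret).** Suppose that Lemma 2 applies to the scores of scout $k$. Let $f,f'$ be $2\varepsilon_{\ell(k)}$-accurate scores for step $h+1$. Then
$$\mathbb E^{\pi_k}\big|V_{h+1}^f-V^*_{h+1}\big|\le2g_k/\eta .$$
A copy of scout $k$ that probes for $V^{f'}-V^f$ at step $h+1$ has $\mathbb E|y|\le4g_k/\eta$ and regret at most $4g_k/\eta^2$.

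*Proof.* Let $\varepsilon=2\varepsilon_{\ell(k)}$. Let $\pi$ follow $\pi_k$ through step $h$ and then submit $f$. At $s=s_{h+1}$, let $a$ be the executed action and $a^*$ an optimal safe action. Since $f(s,a)\ge f(s,a^*)$, both $\mathrm{gap}_{h+1}(s,a)$ and $|V^f_{h+1}-V^*_{h+1}|(s)$ are at most
$$
(f-Q_{h+1}^*)^+(s,a)+(f-Q_{h+1}^*)^-(s,a^*).
$$
Put $u=\varepsilon+\Delta_h(\pi_k)\le g_k$ and $u'=\varepsilon+\Delta_{h+1}(\pi)$. By accuracy, the displayed sum has mean at most $(1-\eta)u'+\eta u\le u'$. In particular $u'-u\le(1-\eta)u'+\eta u$, so $u'\le2g_k/\eta$. This proves the first claim.

For fixed $\tau$, the score $(1-\tau)f+\tau f'$ is also $\varepsilon$-accurate, so the probe episode has $u'\le2g_k/\eta$ as well. Accuracy of $f$ and $f'$ then gives
$$\mathbb E|y|\le\mathbb E|f-Q^*_{h+1}|+\mathbb E|f'-Q^*_{h+1}|\le2u'.$$
The episode follows $\pi_k$ after step $h+1$, so Lemma 2(b) bounds its regret by $2u'/\eta$. ∎

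Let $\mathcal E$ be the event that (F1), with $\iota=5L$, holds along the sequence of scouts for the two variables $1-\prod_h(1-p_h^k)$ and $\sum_h\sigma_h^2$. Its probability is at least $1-4K^{-5}$.

**Lemma 4 (Invariant and scout regret).** On $\mathcal E$, as long as all estimates so far have succeeded, $(I_\ell)$ holds for every phase that has begun, and $B\sum_kg_k=O(L\Gamma)$.

*Proof.* Let $W_n=BM_0\sum_{k\le n}U_{p^k}(\pi_k)$. We first show that $W_n\le\Gamma/4$ implies both conclusions after $n$ scouts.

The invariant $(I_0)$ holds because $\varepsilon_0=\Gamma/B\ge M_0$. Suppose that $(I_\ell)$ holds and phase $\ell$ is complete. One of its $2^\ell$ scouts has $MU_{p^k}(\pi_k)\le\varepsilon_\ell/4$. For this scout, Lemma 2(c) and $p^{(\ell+1)}\le p^k$ give
$$
MU_{\ell+1}(\pi)\le(1+\eta)\Delta(\pi)+\varepsilon_\ell/2 .
$$
Since $M/(1+\eta)\ge M_{\ell+1}$, the invariant $(I_{\ell+1})$ follows.

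Next, Lemma 2(c) with an optimal $\pi$ gives $\Delta(\pi_k)\le2M_0U_{p^k}(\pi_k)+\varepsilon_{\ell(k)}$. Therefore
$$B\sum_{k\le n}g_k\le2W_n+3(L+1)\Gamma=O(L\Gamma).$$

It remains to prove $W_n\le\Gamma/4$, by induction on $n$. Assume it for $n-1$. Then the invariant holds in the phases of scouts $1,\dots,n$. Also $B\sum_{k\le n}g_k=O^*(\sqrt K)$, because $Bg_n\le2\Gamma+BH$.

On safe pairs, $0\le P_hV^*_{h+1}\le V_h^*\le H$. Thus every admissible policy satisfies
$$
\mathbb E\sum_h\mathrm{Var}_h\le\mathbb E\sum_h\big((V_h^*)^2-(P_hV^*_{h+1})^2\big)\le2H\,\mathbb E\sum_h\big(V_h^*-P_hV_{h+1}^*\big)\le2H^2 .
$$
By (A2) and the invariant, $\mathbb E^{\pi_k}\sum_h\sigma_h^2\le3H^2+O^*(K^{1/5})g_k$. On $\mathcal E$, the values $\sigma_{k,h}$ observed by the scouts therefore obey
$$
B\sum_{k\le n}\sum_h\sigma_{k,h}^2\le24H^2K+O^*(K^{7/10})\le25H^2K.\tag{8}
$$

Let $\omega_{k,h}$ be the weight observed by scout $k$ at step $h$. Let $w_{k,h}$ be the corresponding value of $\|\psi\|_{\Lambda_h^{-1}}$, using the matrix from that scout's plan. Just before the scout, the current matrix has at most twice the determinant of the planned one, so it is at most twice that matrix. Moreover $B\omega_{k,h}w_{k,h}^2\le B\alpha/\sqrt\lambda\le1$. The matrix determinant lemma and the inequality $z\le2\ln(1+z)$ on $[0,1]$ give
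$$
B\sum_k\omega_{k,h}w_{k,h}^2\le4\ln\det(\Lambda_h/\lambda)=O(d_{\rm safe}L).
$$
The definition of the weight implies $w\le\sigma\sqrt\omega\,w+\omega w^2/\alpha$. By Cauchy–Schwarz and (8),
$$
B\sum_{k,h}w_{k,h}\le O\big(\sqrt{d_{\rm safe}H^3KL}\big)+O(dHL/\alpha).
$$
Finally, $1-\prod_h(1-p_h^k)\le\beta H^{-2}\sum_hw_{k,h}$. On $\mathcal E$ we obtain
$$
W_n\le O\big(L\beta\sqrt{d_{\rm safe}H^3KL}\big)+O^*(K^{2/5}),
$$
where the constant in the first term does not depend on $C_2$. For large $C_2$ this is at most $\Gamma/4$. ∎

### A.3 The Estimates Succeed

**Lemma 5 (Batches reproduce the scout design).** With probability at least $1-K^{-2}$, every completed batch has $\widehat\Lambda\succeq\Lambda_h/5$ at each step $h$ for which it is used.

*Proof.* Let $\zeta=B\alpha/\sqrt\lambda\le2K^{-1/5}$. Fix $h$ and a vector $u$ with $\|u\|\le\lambda^{-1/2}$. For scout $k$, let
$$z_k=\min\{\zeta,\,B\omega_h^k(u^\top\psi)^2\},$$
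evaluated at its step-$h$ pair, and let $\mu_k$ be the conditional mean of $z_k$.

In a batch, the variables $(c_i/B)\min\{\zeta,B\omega_i(u^\top x_i)^2\}$ are conditionally independent, lie in $[0,\zeta]$, and have total mean $\sum_k\mu_k$. Applying (F1) to the scouts and to the batch gives
$$
\sum_ic_i\omega_i(u^\top x_i)^2\ge\tfrac12\sum_k\mu_k-\zeta\iota\ge\tfrac14\sum_kz_k-2\zeta\iota .
$$
Take $\iota=O(dL)$ and a union bound over batches, steps and a $K^{-3}$-net of the ball. The two outer sums are $O(K^{11/10})$-Lipschitz in $u$. The inequality between them therefore holds on the whole ball with an additional error of at most $1/K$.

Now let $u^\top\Lambda_hu=1$. Then $u$ lies in the ball. By (2), $B\omega_h^k(u^\top\psi)^2\le B\alpha\|\psi\|_{\Lambda_h^{-1}}\le\zeta$, so no $z_k$ is truncated. Thus $\sum_kz_k=1-\lambda\|u\|^2$, and $u^\top\widehat\Lambda u\ge\frac14-2\zeta\iota-\frac1K\ge\frac15$. ∎

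**Lemma 6 (Success of the estimates).** With probability at least $1-1/K$, the event $\mathcal E$ holds and all estimates succeed.

*Proof.* Consider the start of Step 2 or of a planning round. Suppose that all earlier estimates have succeeded and that the inequalities defining $\mathcal E$ hold so far. We show that, outside the failure event of Lemma 5, the new estimates fail with conditional probability $O^*(K^{-3})$. A union bound over the first failure then proves the lemma.

Fix $h$ and write $\Lambda=\Lambda_h$. If $\widehat\Lambda\succeq\Lambda/5$, then for all vectors $v,w$,
$$
\|\widehat\Lambda^{-1}v-w\|_\Lambda\le5\,\big\|v-S(x^\top w)\big\|_{\Lambda^{-1}}+5\sqrt\lambda\,\|w\|.\tag{9}
$$
Here $S(x^\top w)$ is the sum with labels $x_i^\top w$. All coefficient vectors below have norm $O^*(1)$, so the last term is $O^*(K^{-1/10})$.

Call labels $z_i$ *small* if $z_i$ is determined by episode $i$, $|z_i|=O^*(1)$, and $\sum_ic_i\mathbb E|z_i|=O^*(\sqrt K)$. For small labels, (2) and (F2) with $\iota=5L$ give
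$$
\|S(z)-\mathbb ES(z)\|_{\Lambda^{-1}}=O^*\Big(\alpha\sqrt{B\sqrt K}+\alpha B\Big)=O^*(K^{-1/10}).\tag{10}
$$

By Lemmas 4 and 2(a), each score used in a probe that copies scout $k$ is bounded by $2M_0$ and is $2\varepsilon_{\ell(k)}$-accurate. This includes $\bar q$, which is $\varepsilon_{\ell-1}$-accurate with $\varepsilon_{\ell-1}=2\varepsilon_\ell$. (All batches of phase 0 are empty.) Lemmas 3 and 4 now show that all probe labels are small. They also show that the differences $V^k_{h+1}-V^*_{h+1}$ and $\bar V_{h+1}-V^*_{h+1}$, evaluated at $s_{h+1}$ in a replay, are small. Smallness is preserved by differences and by subtracting conditional means.

*Condition (A3).* By Lemma 1 and linearity, the conditional mean of $y_i$ given $(s_h,a_h)$ is $P_h(V^q_{h+1}-\bar V_{h+1})=x_i^\top w$. The vector $w$ is fixed before the round. The labels $y_i-x_i^\top w$ are small, and their sum $S$ has mean zero. By (9) and (10),
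$$\|\widehat\Lambda^{-1}S(y)-w\|_\Lambda=O^*(K^{-1/10})\le1/H.$$
Cauchy–Schwarz gives (A3).

*Condition (A2).* Let $v_i^*=V_{h+1}^*(s_{h+1})$ in the replay. For $j=1,2$, write $P_h[(V^*_{h+1})^j]=\psi^\top w_j$. By (2) and (F2),
$$\big\|S\big((v^*)^j-x^\top w_j\big)\big\|_{\Lambda^{-1}}=O^*(\alpha\sqrt K).$$
By (2), smallness and (F1),
$$\big\|S\big(\tilde v^{\,j}-(v^*)^j\big)\big\|_{\Lambda^{-1}}\le2H\alpha\sum_i|v_i-v_i^*|=O^*(\alpha\sqrt K).$$
Since $\alpha\sqrt K=K^{1/10}$, inequality (9) gives
$$|m_2-m_1^2-\mathrm{Var}_h|\le O^*(K^{1/10})\|\psi\|_{\Lambda^{-1}}\le K^{1/5}\|\psi\|_{\Lambda^{-1}}.$$
Therefore $0\le\sigma_h^2-1-\mathrm{Var}_h\le\min\{H^2,\,2K^{1/5}\|\psi\|_{\Lambda^{-1}}\}$, which implies (A2).

*Condition (A1).* Write $r_h+P_h\bar V_{h+1}=\psi^\top\bar w$. In the replay, let $\bar v_i=\bar V_{h+1}(s_{h+1})$ and $\xi_i=r_i+v_i^*-Q_h^*(s_h,a_h)$. Then
$$
\begin{aligned}
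S(r+v)+S'(y)-S(x^\top\bar w)={}&S(\xi)+S\big(\bar v-v^*-P_h(\bar V_{h+1}-V^*_{h+1})\big)\\
&+\big[S'(y)-S(\bar v-v)\big].
\end{aligned}
$$
The second term on the right has small labels and mean zero. The two sums in brackets have small labels, and by Lemma 1 they have the same mean. By (10), these contributions are $O^*(K^{-1/10})$. As in (9), the error of $R_h$ at a safe pair with feature $x$ is at most
$$
\big|x^\top\widehat\Lambda^{-1}S(\xi)\big|+\|x\|_{\Lambda^{-1}}.\tag{11}
$$

Condition on the step-$h$ pairs of all replay episodes. The policies and weight functions were fixed before the replay, so the $\xi_i$ are now independent and centered. The earlier instances of (A2) give $\mathbb E\xi_i^2\le2(1+\mathrm{Var}_h)\le2/\omega_i$. For fixed $x$, the sum $x^\top\widehat\Lambda^{-1}S(\xi)$ thus has variance at most $2\|x\|^2_{\widehat\Lambda^{-1}}\le10\|x\|_{\Lambda^{-1}}^2$. By (2), each summand is at most $5\alpha H\|x\|_{\Lambda^{-1}}$ in absolute value. Apply (F2) with $\iota=2\kappa+8L$, noting that $\alpha H\iota\le1$. With probability at least $1-2e^{-\iota}$,
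$$
\big|x^\top\widehat\Lambda^{-1}S(\xi)\big|\le O\big(\sqrt{\kappa+L}\big)\|x\|_{\Lambda^{-1}}.\tag{12}
$$

If $\kappa=d$, take a union bound over a $\frac12$-net of the unit sphere of $\|\cdot\|_{\Lambda^{-1}}$ with at most $5^d$ points. Then (12) holds for all $x$, with twice the constant.

If $\kappa=\log_2|\mathcal A|$, we use a fixed probability measure $\mu$ such that the law of $s_h$ is at most $2d\mu$ under every admissible policy. For $h=1$, take the initial distribution. For $h>1$, use a barycentric spanner [29]: among the features of safe pairs at step $h-1$, choose a basis of their span whose volume is at least half the supremum. By Cramer's rule, every such feature is a combination of the basis features $\psi(s^j,a^j)$ with coefficients in $[-2,2]$. Linearity, applied to indicator functions, gives
$$P_{h-1}(\cdot\mid s,a)\le2\sum_jP_{h-1}(\cdot\mid s^j,a^j)$$
for every safe pair. Let $\mu$ be the average of these at most $d$ distributions.

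At a fixed state, (12) fails for some action with probability at most $2|\mathcal A|e^{-\iota}\le2K^{-8}$. By Fubini's theorem and Markov's inequality, the set of such states has $\mu$-measure at most $K^{-3}$, except with probability $2K^{-5}$. Every admissible policy then visits it with probability at most $2dK^{-3}\le K^{-2}$.

In both cases, (11) and (12) give (A1) when $C_1$ is large enough. ∎

### A.4 Proof of Theorem 1

(*Safe learning*) The initial state lies in $\Omega_1$. At a state in $\Omega_h$, the filter executes an action in $\mathcal A_h(s_h)$. That action avoids $\mathcal F$ and leads to $\Omega_{h+1}$ almost surely.

(*Convergence rate*) Work on the event of Lemma 6. Its complement adds at most $H$ to the expected regret. Let $G=B\sum_kg_k$, which is $O(L\Gamma)$ by Lemma 4.

- The scouts have total regret at most $G/B$.
- Each replay has regret at most $G$, and at most $L+2$ replays are started.
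- Each probe round has regret at most $4G/(\eta^2B)$ by Lemma 3, and there are $O^*(1)$ rounds.

The total is $O(L^2\Gamma)+O^*(K^{2/5})$. Since $\beta=O(\sqrt{\kappa L})$, this is $O\big(L^4\sqrt{d_{\rm safe}\kappa H^3K}\big)$ in the assumed range of $K$.

(*Optimality*) We add contexts to the construction of [17]. Let
$$k=\min\{\lfloor\log_2|\mathcal A|\rfloor,\,d-2\},\qquad n=\Big\lfloor\frac{d-2}k\Big\rfloor,\qquad\epsilon=\frac1{16}\sqrt{\frac n{HK}}.$$
Then $k\ge\kappa/2$ and $nk\ge d/4$. Identify the actions with $\{\pm1\}^k$, using duplicates if necessary.

The states are $n$ contexts and an absorbing goal. The reward is 1 at the goal and 0 elsewhere, and the initial state is a uniform context. From context $i$ at step $h$, action $a$ leads to the goal with probability $\frac1{4H}+\vartheta_{h,i}^\top a$, where $\vartheta_{h,i}\in\{\pm\epsilon\}^k$. Otherwise it leads to a uniform context. Since $K\ge d^2H$, the goal probability lies in $[\frac1{8H},\frac3{8H}]$.

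Take $\psi(i,a)=(1,\,e_i\otimes a/\sqrt k,\,0)/\sqrt2$ and $\psi(\text{goal},a)=(0,0,1)$, padded with zeros. The reward is linear in $\psi$. For a function $V$, let $V_g$ be its value at the goal and $V_c$ its average over contexts. Then $P_hV=\psi^\top w$ with
$$
w=\Big(\sqrt2\,\big(V_c+\tfrac{V_g-V_c}{4H}\big),\ \sqrt{2k}\,(V_g-V_c)\,\vartheta_h,\ V_g\Big).
$$
Here $\|w\|^2\le(3+8nk^2\epsilon^2)\|V\|_\infty^2\le4\|V\|_\infty^2$, so Assumption 1 holds.

From any context and under any policy, the goal is missed for the rest of the episode with probability at least $\frac12$. Hence, for $h\le H/2$, the function $V^*_{h+1}$ has $V_g-V_c\ge H/4$. Each coordinate in which $a$ disagrees with the sign of $\vartheta_{h,i}$ therefore adds at least $\epsilon H/2$ to $\mathrm{gap}_h(i,a)$.

Consider two instances that differ only in the sign of $\vartheta_{h,i,j}$. Each visit to context $i$ at step $h$ contributes relative entropy at most $64H\epsilon^2$, and the expected number of visits is at most $K/n$. The total is at most $\frac14$. By Pinsker's inequality, the two laws of the history are within total variation $\frac12$.

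Given the history before an episode, the probabilities of visiting $(h,i)$ with $a_j=1$ and with $a_j=-1$ are the same in both instances. They sum to at least $1/(2n)$. The probabilities of a wrong-sign visit in the two instances thus sum to at least $1/(4n)$ in each episode. Averaging over uniformly random signs gives
$$
\mathbb E\,\mathrm{Reg}(K)\ge\frac{\epsilon H}2\cdot\Big\lfloor\frac H2\Big\rfloor\cdot nk\cdot\frac K{8n}=\Omega\big(k\sqrt{nH^3K}\big)=\Omega\big(\sqrt{d\kappa H^3K}\big).\qquad∎
$$

### A.5 Proof of Theorem 2

In both parts, $\psi(s,a)$ is the standard basis vector of $a$. We prescribe nonempty safe action sets and let $\mathcal F$ consist of all other choices.

(*Action proposals*) Let $\mathcal A=\{1,2,3\}$, and let the initial state be uniform on $n=|\mathcal S|$ states. At each state, exactly one action $u(s)$ is unsafe. The $u(s)$ are independent and uniform. Consider the deterministic rewards $r=(1,\frac12,0)$ and $r'=(1,0,\frac12)$.

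Fix an episode. Let $E$ be the sum, over the two rewards, of its expected regret. Let $x$ be the sum, over the two rewards, of the expected fraction of states at which the learner would propose an action other than 1. We bound $E$ in two ways.

First, consider a state with $u(s)=1$. The replacement $\phi(s,1)\in\{2,3\}$ does not depend on the reward, so it loses $\frac12$ under one of the two rewards. Under that reward, the learner can avoid the loss only by proposing another action. Hence
$$E\ge\tfrac12\big(\tfrac13-x\big).$$

Second, suppose that the learner proposes $a\ne1$ at a state where $a$ and 1 are both safe. The filter executes $a$, and the loss is at least $\frac12$. For a fixed proposal map, this happens independently with probability $\frac13$ at each state with such a proposal.

Condition on the reward, the learner's random seed and the sequence of visited states, all of which are independent of $u$. The learner's proposal map is then determined by the earlier executed actions, so it is one of at most $3^K$ maps. By Hoeffding's maximal inequality, selecting among them lowers the expected fraction of losing states by at most $\delta=\sqrt{K\ln3/(2n)}\le0.024$. Summing over the two rewards gives
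$$E\ge\tfrac x6-\delta .$$

Adding one quarter of the first bound to three quarters of the second yields $E\ge\frac1{24}-\frac34\delta\ge\frac1{50}$. Summing over episodes, some reward and some $u$ have expected regret at least $K/100$.

(*Silent overrides*) Let $n=H4^H$. At each step there are $n$ good and $n$ bad states. They are assigned the names $1,\dots,2n$ by an independent uniformly random bijection. Draw $\vartheta\in\{0,1\}^{H-1}$ uniformly, and start from a uniform good state.

At step $h<H$, executing $\vartheta_h$ leads to a uniform good state, and executing $1-\vartheta_h$ leads to a uniform bad state. Both actions are safe at good states, and only $1-\vartheta_h$ is safe at bad states. At step $H$, action 0 is always safe, and action 1 is safe only at good states. Action 1 at step $H$ pays 1, and all other rewards are zero.

At each step, rewards and transitions depend only on the executed action, so Assumption 1 holds with $d=2$. The optimal safe return is 1.

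With two actions, a submission to either filter amounts to a preferred action, which is executed at good states. An episode can pay only if its first $H-1$ preferred actions equal $\vartheta$.

Generate each state by drawing an independent uniform index in $[n]$ within its class. Except with probability at most $HK^2/n\le\frac14$, no index is repeated at the same step during the $K$ episodes. Conditional on this event, the names seen at each step are a uniform sample without replacement, whatever the classes are.

Until its first positive reward, the learner's observations are therefore independent of $\vartheta$. Its $K$ guesses contain $\vartheta$ with probability at most $K2^{-(H-1)}\le\frac14$. So with probability at least $\frac12$ it earns nothing. Its expected regret, averaged over the instances, is at least $K/2$. ∎
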